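# Pinning control of sparse networks: random pinning at low density leaves a single large block

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panahi, Lodi, Storace and Sorrentino showed that the finest simultaneous block diagonalization (SBD) of a pinned network has blocks of four types. They also observed numerically that randomly placed pins tend to produce one large quotient controllable block. We prove this structural observation for every connected undirected network of maximum degree $\Delta$, with arbitrary positive weights, when nodes are pinned independently with probability $\rho\le 1/(100\Delta^2)$. For $N$ nodes, let $k=\exp[C\log^6(1/\rho)(\log\log N)^4]$, where $C$ is an absolute constant. With probability at least $1-N^{-4}$, one explicitly described irreducible block has dimension at least $N/k$, and every other block has dimension at most $k$. The distinguished block is quotient controllable whenever some node is pinned. For fixed $\rho$ we have $k=N^{o(1)}$, and an example shows that the other blocks can have dimension of order $\log N$.

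> **The stability of a pinned network can be studied one block at a time, so the size of the blocks determines how much the problem simplifies. We consider a large connected network of bounded degree in which a small fixed fraction of the nodes is pinned at random. Whatever the topology, with high probability one block is very large and cannot be reduced, while all the others are small. The large block is the one generated by perturbing all nodes equally.**

## I. Introduction

In pinning control, feedback on a few nodes steers a network to a target trajectory [2]. If the feedback and the internal coupling act through different functions, the linearized dynamics involves two matrices, the Laplacian $L$ and the diagonal pinning matrix $R$. They can be reduced together by SBD [3], a method also used for complete and cluster synchronization [4,5].

The main result of Panahi, Lodi, Storace and Sorrentino [1] is that a finest SBD of $(L,R)$ can be organized into four parts: quotient controllable (qc), quotient uncontrollable (qu), redundant controllable (rc) and redundant uncontrollable (ru). The uncontrollable blocks are scalar. For the controllable parts, the result gives the total dimensions but not the sizes of the irreducible blocks. Experiments in [1] with random pins show one large qc block, and large blocks were also found numerically in synchronization problems on random graphs [6].

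The closest rigorous results that we know concern other properties. Controllability and simple spectrum have been proved for dense random graphs [7,8], and simple spectrum for generic edge weights [9]. Lindblad and Guerrero [10] obtain simple eigenvalues and nonvanishing eigenvectors for a Laplacian plus a generic potential, and treat two-valued potentials on cycles of prime length. Ganguly and Nachmias [11] study supports and multiplicities of eigenfunctions for Bernoulli potentials on lattice boxes. Lehner [12] studies the breaking of automorphisms by random colorings. As Sec. III shows, however, a controllable part can split even without a nontrivial equitable partition.

Here the topology and the weights are fixed, and only the pins are random. We refine the decomposition of [1] by isolating a *principal block* inside the qc part (Theorem 1). Our main result, Theorem 2, applies to connected networks of maximum degree $\Delta$ pinned with density $\rho\le1/(100\Delta^2)$. For fixed $\rho$, it shows that with high probability the principal block has dimension $N^{1-o(1)}$ and all other blocks have dimension at most $\exp[O((\log\log N)^4)]$. No assumption is made on symmetry, expansion or eigenvalue multiplicities.

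Several ingredients are borrowed. The principal block is the analogue of the primary module of a Terwilliger algebra [13]. Lemma 5 uses Odlyzko's counting argument [14], and Lemma 8 uses the distance argument of network controllability [15]. Section V combines controlled invariant subspaces [16] with a differential inequality in the style of Russo's formula [17].

Section II states the model and Sec. III introduces the principal block. Section IV finds many localized vectors in it, and Sec. V uses them to bound the other blocks. Section VI gives consequences and a lower bound, and Sec. VII concludes.

## II. Problem definition: random pinning of a given network

The network is connected and undirected, with weights $A_{ij}=A_{ji}\ge0$. Its Laplacian is $L=A-D$, where $D$ is diagonal with $D_{ii}=\sum_jA_{ij}$. The states $\mathbf x_i\in\mathbb R^m$ obey

$$
\dot{\mathbf x}_i=\mathbf F(\mathbf x_i)+\sum_jL_{ij}\mathbf G(\mathbf x_j)+\gamma r_i[\mathbf H(\mathbf x_t)-\mathbf H(\mathbf x_i)],
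\tag{1}
$$

where the target satisfies $\dot{\mathbf x}_t=\mathbf F(\mathbf x_t)$ and $r_i\in\{0,1\}$. We write $S=\{i:r_i=1\}$ and $R=\operatorname{diag}(r_i)$.

**Definition 1. Sparse random pinning.** The network has $N\ge16$ nodes, each with at most $\Delta$ neighbors. The $r_i$ are independent, with

$$
\mathbb P(r_i=1)=\rho,\qquad 0<\rho\le \frac1{100\Delta^2}.
$$

For a sufficiently large absolute constant $C$, we put

$$
k=\exp\!\big[C\log^6(1/\rho)\,(\log\log N)^4\big].
\tag{2}
$$

The distance $d$ counts edges, a *geodesic* is a shortest path, and $\mathcal B(X,j)$ is the set of nodes within distance $j$ of $X$. Components of a node set are those of the induced subgraph. The vectors supported in $X$ form the space $\mathbb R^X$. The support of a subspace is the union of the supports of its vectors.

We use one standard counting bound [18]. In a graph of maximum degree at most $g\ge1$, a given vertex belongs to at most $(eg)^{j-1}$ connected sets of $j$ vertices.

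## III. Stability analysis and the principal block

Linearizing Eq. (1) about the target gives

$$
\delta\dot{\mathbf X}=[I_N\otimes D\mathbf F+L\otimes D\mathbf G-\gamma R\otimes D\mathbf H]\,\delta\mathbf X .
\tag{3}
$$

A subspace of $\mathbb R^N$ is *invariant* if both $L$ and $R$ preserve it. A *block* is a minimal nonzero invariant subspace. Since $L$ and $R$ are symmetric, a finest SBD is an orthogonal decomposition of $\mathbb R^N$ into blocks. Each block $U$ contributes to Eq. (3) an independent equation of dimension $m\dim U$.

Let $\mathcal Q$ be the invariant subspace of vectors that are constant on the equitable clusters of [1]. The qc part is $\sum_{j\ge0}L^jR\mathcal Q$, and the qu part is its orthogonal complement in $\mathcal Q$. The rc and ru parts are obtained in the same way from $\mathcal Q^\perp$.

**Definition 2. Principal block.** Let $\mathcal A$ be the real algebra generated by $I$, $L$ and $R$, and let $\mathbf 1$ be the all-ones vector. The principal block is $W=\mathcal A\mathbf 1$.

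**Theorem 1.** *For every connected network and every $S$:*

*(a) Each invariant subspace either contains $W$ or is orthogonal to it. Hence $W$ is a block of every finest SBD.*

*(b) $\mathcal A$ restricts to the full matrix algebra on $W$. Hence no real or complex similarity reduces this block further, even to block triangular form.*

*(c) If $S\ne\emptyset$, then $W$ lies in the qc part.*

*Proof.* By connectedness, $J=\mathbf 1\mathbf 1^T$ is a polynomial in $L$. Let $U$ be invariant. If $JU\ne0$, then $\mathbf 1\in U$ and $W\subseteq U$. Otherwise $\mathbf 1$ belongs to the invariant subspace $U^\perp$, so $W\subseteq U^\perp$. This proves (a).

For $X,X'\in\mathcal A$, the algebra contains $XJX'^T=(X\mathbf 1)(X'\mathbf 1)^T$, which proves (b). The qc part is invariant and contains $JR\mathbf 1=|S|\mathbf 1$, which proves (c). ∎

**Lemma 1.** *Every component of the support of a block $U$ has at least $\dim U$ nodes.*

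*Proof.* Let $\Omega$ be a component. If $u\in U$ vanishes on $\Omega$, it also vanishes on all neighbors of $\Omega$, so $Lu$ and $Ru$ vanish on $\Omega$. These vectors therefore form a proper invariant subspace of $U$, which must be zero. Thus restriction to $\Omega$ is injective on $U$. ∎

The principal block can be smaller than the qc part. Take five nodes, with edges $12,23,34,41$ of weight 1 and edges $15,24,35,45$ of weight 3, and let $S=\{1,2\}$. Nodes $3,4,5$ have total weights $1,4,3$ to $S$, and node 3 is adjacent to 2 but not to 1. All equitable clusters are therefore singletons. The vectors $e_1,e_2,Le_1,Le_2,\mathbf 1$ are independent, so the qc part is $\mathbb R^5$. Yet $u=(1,-1,0,0,0)^T$ and $u'=(0,0,1,2,-3)^T$ satisfy

$$
-Lu=6u+u',\qquad -Lu'=7u+12u',\qquad Ru=u,\qquad Ru'=0 .
$$

They span an invariant subspace orthogonal to $W$.

## IV. Finding localized vectors in the principal block

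In Secs. IV and V we assume Definition 1. We also assume $k<N$, since Theorem 2 is trivial otherwise. Put

$$
\beta=\log(1/\rho),\qquad \lambda=C_1\beta\log\log N,\qquad V=e^\lambda ,
$$

where $C_1$ is a large absolute constant. Note that $\Delta+1\le e^\beta$. Implied constants are absolute and may depend on $C_1$. The constant $C$ is chosen last, so that each quantity of size $\exp[O(\beta^2\lambda^4)]$ below is smaller than $k$, and hence than $N$.

### A. Islands and tags

Let $M=L+\mu I$ with $\mu>\max_iD_{ii}$. This matrix is nonnegative, and $(M^j)_{xy}>0$ exactly when $d(x,y)\le j$. Let $\Theta=M+\varepsilon M^2$, with $\varepsilon>0$ chosen in Lemma 2.

A set $K$ is *linked* if it becomes connected when nodes at distance at most 2 are joined. The submatrix $\Theta_K$ then has a simple largest eigenvalue $\theta_K$. We denote its positive unit eigenvector, extended by zero, by $\psi_K$.

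The maximal linked subsets of $S$ are called *islands*. By the counting bound, for every node $x$,

$$
\mathbb P(x\text{ lies in an island with at least }j\text{ nodes})\le(e\Delta^2\rho)^j\le e^{-j}.
\tag{4}
$$

On $\mathbb R^S$, the matrix $R\Theta R$ is the direct sum of the $\Theta_K$ over the islands. For real $\sigma$, let $\Pi_\sigma$ be the orthogonal projection onto its $\sigma$-eigenspace in $\mathbb R^S$, which may be zero. This projection acts island by island. It is $R$ times a polynomial in $R\Theta R$, so it belongs to $\mathcal A$.

A *$q$-path* from $x$ is a geodesic with $6q+4$ nodes starting at $x$. Such paths exist for all $q=O(\lambda)$ used below, because $e^{\beta(6q+3)}<N$.

**Lemma 2.** *If $\varepsilon$ is small enough, every $q$-path $\Gamma$ from a node $x$ has a family $\mathcal K(\Gamma)$ of $2^q$ linked subsets with the following properties. They have equal size, each is within distance 1 of $x$, and their eigenvalues $\theta_K$ are distinct.*

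*Proof.* Among the windows of four consecutive nodes of $\Gamma$, choose one on which $M$ has the largest spectral radius. One side of it has at least $3q$ further nodes. Number the path so that the window is $z_{-3},\dots,z_0$ and $z_1,\dots,z_{3q}$ exist. A member of $\mathcal K(\Gamma)$ consists of:

- the window and the nodes $z_3,z_6,\dots,z_{3q}$;
- exactly one of $z_{3i+1},z_{3i+2}$ for each $0\le i<q$;
- the nodes $z_{-5},z_{-7},\dots$ and $z_{3q+2},z_{3q+4},\dots$, as far as the path extends.

Only the distinctness of the eigenvalues needs proof.

A member $K$ is a union of runs of consecutive nodes, separated by gaps of one node. The *main run* contains the window. Every other run has at most three nodes, so it is a proper subset of a window. By the Perron–Frobenius theorem, $M$ has strictly smaller spectral radius on it than on the main run.

Let $g(z)$ count the gaps between $z\in K$ and the main run. We claim that, as $\varepsilon\to0$ with the network fixed,

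$$
\psi_K(z)\asymp\varepsilon^{g(z)}.
\tag{5}
$$

On the main run $K_*$, this follows from continuity of a simple eigenvector. On $K'=K\setminus K_*$,

$$
\psi_K|_{K'}=\sum_{j\ge0}\theta_K^{-j-1}\,\Theta_{K'}^{\,j}\,\Theta[K',K_*]\,\psi_K|_{K_*}.
$$

This is a sum over walks with nonnegative weights. Since $\Gamma$ is a geodesic, a walk must cross each intervening gap, and each crossing contributes a factor $\varepsilon$. The direct walk gives the lower bound in (5). For the upper bound, fix $\varepsilon_0>0$ at which the spectral radius of $\Theta_{K'}$ is below the value of $\theta_K$ at $\varepsilon=0$. For $\varepsilon\le\varepsilon_0$, each walk has at most $(\varepsilon/\varepsilon_0)^{g(z)}$ times its weight at $\varepsilon_0$, and the resulting series converges.

Now take two members whose first differing choice has index $i$. Let $K^0$ be their common part with indices at most $3i$, and let $g=g(z_{3i})$. Estimate (5) also holds for $K^0$. For either member $K$, the eigenvector equations give

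$$
(\theta_K-\theta_{K^0})\langle\psi_K,\psi_{K^0}\rangle=\sum_{z\in K^0,\ z'\in K\setminus K^0}\psi_{K^0}(z)\,\Theta_{zz'}\,\psi_K(z').
$$

The inner product has order 1. The right side has order $\varepsilon^{2g}$ if $z_{3i+1}\in K$, and order $\varepsilon^{2g+2}$ if $z_{3i+2}\in K$. The two eigenvalues therefore differ for all small $\varepsilon$. There are finitely many pairs to consider, so one $\varepsilon$ works for all. ∎

**Definition 3. Tag.** The *frame* of a $q$-path $\Gamma$ is $F=\mathcal B(\Gamma,2)$. If $S\cap F\in\mathcal K(\Gamma)$, we say that $\Gamma$ carries the tag $S\cap F$.

A tag is an island. A $q$-path carries one with probability at least

$$
\big[\rho(1-\rho)^{\Delta^2+1}\big]^{6q+4}\ge e^{-20\beta q}.
\tag{6}
$$

Given this event and $S\setminus F$, the tag is uniform on $\mathcal K(\Gamma)$.

### B. Regular nodes

Balls may grow at very different rates in different parts of the network. We will work at nodes whose neighborhoods contain no much faster growth.

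Let $\ell(x)$ be the largest integer with $|\mathcal B(x,\ell(x))|\le V$. Then $\ell(x)\ge\lambda/(2\beta)$. Put $a=\lceil700\beta\rceil$ and $w_0=V^{2a}$.

**Definition 4. Regular node.** A node $x$ is regular if $\ell(y)\ge\ell(x)/2$ for all $y$ in its *region* $\mathcal R_x=\mathcal B(x,a\ell(x))$.

**Lemma 3.** *(a) If $x$ is regular, $j\ge1$ is an integer and $d(x,y)\le(a-j)\ell(x)$, then $|\mathcal B(y,j\ell(x))|\le V^{2j}$.*

*(b) The region of a regular node has at most $w_0$ nodes, and each node lies in at most $w_0$ such regions.*

*(c) Every node $x$ is within distance $2a\ell(x)$ of a regular node.*

*Proof.* A move from $z$ to a node of $\mathcal B(z,\ell(z))$ can be made in at most $V$ ways. If $x$ is regular, a path of length at most $j\ell(x)$ inside $\mathcal R_x$ can be covered in $2j$ moves. This proves (a) and the size bound in (b). Applying it to a geodesic from $y\in\mathcal R_x$ back to $x$ proves the overlap bound.

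For (c), a nonregular node $x$ is within $a\ell(x)$ of a node whose value of $\ell$ is less than $\ell(x)/2$. Iterate, and sum the geometric series of distances. ∎

**Lemma 4.** *Let $X$ be a nonempty node set, $h(x)=d(x,X)$, $b\ge1$ and $Q\ge\Delta+1$. Suppose that $|\mathcal B(x,h(x)/b)|\le Q$ for all $x$. Then, for some $Q^*=\exp[O(b\log Q\log(bQ))]$:*

*(a) each $y\in X$ is a nearest point of $X$ for at most $Q^*$ nodes;*

*(b) a ball $\mathcal B(v,r)$ containing at most $j$ points of $X$ has at most $(j+1)Q^*$ nodes.*

*Proof.* The hypothesis implies $h<bQ$. Call a walk $y_0,\dots,y_n$ *remote* if $h(y_i)\ge\min(i,n-i)$ for all $i$. Such a walk has $n\le3bQ$.

Fix $y_0$ and $n$. Traverse the walk by jumping from index $i$ to index

$$
i+\max\{1,\lfloor\min(i,n-i)/b\rfloor\}.
$$

Each jump has at most $Q$ possible destinations and advances by at least $\min(i,n-i)/(2b)$. Hence $O(b\log(bQ))$ jumps reach $y_n$. Summing over $n$, the remote walks from $y_0$ have at most $Q^*$ endpoints.

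If $y\in X$ is nearest to $z$, a geodesic from $y$ to $z$ is remote. This proves (a).

For (b), take $z\in\mathcal B(v,r)$ and a geodesic from $v$ to $z$. If all its nodes $x$ satisfy $h(x)>d(x,z)$, it is remote. Otherwise let $x$ be its last node with $h(x)\le d(x,z)$, and let $y\in X$ be nearest to $x$. Then $d(v,y)\le d(v,z)\le r$. A geodesic from $y$ to $x$, followed by the segment from $x$ to $z$, is remote. Thus every node of the ball is the end of a remote walk from one of at most $j+1$ nodes. ∎

### C. Tags whose eigenvectors lie in $W$

The eigenvalue of a tag may occur in many other islands. The next lemma shows that $\mathcal A$ can nevertheless distinguish a long tag from all of them, by reading the short tags around it.

**Lemma 5.** *For every regular node $x$ there is an event $\mathcal E_x$, depending only on $S\cap\mathcal R_x$, on which a fixed $\lceil20\lambda\rceil$-path from $x$ carries a tag $K_x\subseteq\mathcal R_x$. It satisfies*

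$$
\mathbb P(\mathcal E_x)\ge e^{-O(\beta\lambda)},\qquad \mathbb P(\mathcal E_x\text{ and }\psi_{K_x}\notin W)\le N^{-8}.
$$

*Proof.* Write $\ell=\ell(x)$ and put

$$
q=\lceil20\lambda\rceil,\qquad n=\lceil20\log N\rceil,\qquad q_1=\lceil\log_2(8n)\rceil .
$$

Taking $C_1$ large makes $\beta q_1/\lambda$ as small as we wish.

*Step 1: the event.* Fix a $q$-path $\Gamma$ from $x$, with frame $F$. The ball $\mathcal B(x,\ell+1)$ has more than $V$ nodes. At most $(6q+4)e^{\beta(6q_1+7)}\le V/2$ of them are within distance $6q_1+5$ of $F$. Among the others, greedily choose $\lceil V^{1/2}\rceil$ nodes at mutual distances greater than $12q_1+10$, and fix a $q_1$-path from each. We call these the *short paths*. Their frames are disjoint from one another and from $F$. They lie in $\mathcal B(x,2\ell-1)$, because $\ell\ge6q_1+7$.

Let $Z_0=\mathcal B(\Gamma,2\ell)$, which contains all these frames. Let $Z_1$ be the union of $Z_0$ and the islands meeting it, and let $Z_2=\mathcal B(Z_1,2\ell)$. The event $\mathcal E_x$ requires that:

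1. $\Gamma$ carries a tag $K$;
2. at least $n$ short paths carry tags;
3. every island other than $K$ that meets $Z_2$ has fewer than $q$ nodes;
4. $\theta_K$ is not an eigenvalue of $\Theta_{K'}$ for any island $K'\ne K$ meeting $Z_2$, or for any possible tag $K'$ of a short path.

Under conditions 1 and 3, the set $Z_2$, the islands meeting it and their neighborhoods of radius 2 lie in $\mathcal B(x,4\ell+15q)$. Since $q\le42\beta\ell$, this radius is at most $(a-2)\ell$. Hence $\mathcal E_x$ depends only on $S\cap\mathcal R_x$.

*Step 2: its probability.* Condition on 1. By (6), the number of short tags is a sum of independent indicators with total mean at least $V^{1/4}\ge100n$. By Chebyshev's inequality, condition 2 fails with probability at most $1/10$.

Lemma 3(a) gives $|Z_0|\le(6q+4)V^4\le V^5$. Reveal the pins in $Z_0$, and keep revealing all nodes within distance 2 of a revealed pin. By (4), an island other than $K$ with at least $q$ nodes is found with probability at most $V^5e^{-q}$. If none is found, then $|Z_1|\le V^6$, and Lemma 3(a) gives $|Z_2|\le V^{10}$. All remaining islands consist of unrevealed nodes, whose pins are still independent. Thus condition 3 fails with probability at most $2V^{10}e^{-q}$.

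Finally, fix $S\setminus F$ satisfying conditions 2 and 3. This determines $Z_2$ and at most $V^{11}$ eigenvalues forbidden by condition 4. The number $\theta_K$ is uniform on $2^q\ge V^{13}$ values. Altogether, $\mathbb P(\mathcal E_x)\ge\frac12e^{-20\beta q}$.

*Step 3: what happens if $\psi_K\notin W$.* Call two configurations equivalent if they differ only in the choice of tags on the tagged short paths. These choices do not change $Z_1$ or $Z_2$, so $\mathcal E_x$ is a union of equivalence classes. Fix one such class. Within it, the short tags are independent and uniform.

Write $\theta=\theta_K$ and $\psi=\psi_K$. By condition 4, the range of $\Pi_\theta$ is $\mathbb R\psi\oplus\mathcal X$, where $\mathcal X$ is supported outside $Z_2$ and is the same throughout the class. Consider the symmetric matrices

$$
C_\sigma=\Pi_\theta M^{2\ell}\,\Pi_\sigma\,M^{2\ell}\Pi_\theta\in\mathcal A,\qquad\sigma\in\mathbb R .
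$$

The vector $\xi=M^{2\ell}\psi$ is supported in $Z_0$, so $\Pi_\sigma\xi$ is supported in $Z_1$. For $u\in\mathcal X$, the vector $M^{2\ell}u$ vanishes on $Z_1$. Therefore

$$
C_\sigma\psi=\nu(\sigma)\psi,\qquad\text{where }\nu(\sigma)=\|\Pi_\sigma\xi\|^2 .
$$

For the same reason, $C_\sigma$ preserves $\mathcal X$, and its restriction to $\mathcal X$ does not depend on the short tags.

Let $\mathcal L$ be the set of functions $\nu'$ for which some nonzero $u\in\mathcal X$ satisfies $C_\sigma u=\nu'(\sigma)u$ for all $\sigma$. This set is fixed throughout the class. Distinct functions have orthogonal eigenvectors, so $|\mathcal L|\le N$.

Suppose $\psi\notin W$, and let $z\ne0$ be its orthogonal projection onto $W^\perp$. This projection commutes with $\mathcal A$, so $\Pi_\theta z=z$ and $C_\sigma z=\nu(\sigma)z$ for all $\sigma$. Since $z\perp\mathbf 1$ and $\langle\psi,\mathbf 1\rangle>0$, the component of $z$ in $\mathcal X$ is nonzero. Hence $\nu\in\mathcal L$.

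*Step 4: $\nu$ is unlikely to equal a given function.* Fix all but $n$ of the short tags, and denote the remaining ones by $K_1,\dots,K_n$. Then $\nu=\nu_0+\sum_i\nu_{K_i}$, where $\nu_0$ is fixed and $\nu_{K_i}(\sigma)$ is the squared norm of the projection of $\xi|_{K_i}$ onto the $\sigma$-eigenspace of $\Theta_{K_i}$. The vector $\xi$ is positive on $\mathcal B(x,2\ell-1)$. Thus the largest point in the support of $\nu_{K_i}$ is $\theta_{K_i}$.

Split the possible tags of each short path into pairs, and reveal which pair contains $K_i$. Then $\nu$ is a fixed function plus $\sum_i\epsilon_i\delta_i$, where the $\epsilon_i$ are independent fair bits and $\delta_i$ is the difference of the two functions of the $i$th pair. The largest point $\sigma_i$ in the support of $\delta_i$ is the larger of the two values $\theta_{K'}$ in that pair.

Functions $\delta_i$ with distinct $\sigma_i$ are linearly independent. If the $\sigma_i$ take $j$ distinct values, then $\nu$ equals a given function with conditional probability at most $2^{-j}$.

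The $\sigma_i$ are independent, and each is uniform on at least $4n$ values. Each therefore differs from its predecessors with conditional probability at least $3/4$, so $\mathbb E\,2^{-j}\le(5/8)^n$. Within the class, $\mathbb P(\nu\in\mathcal L)\le N(5/8)^n\le N^{-8}$. ∎

### D. Beacons and cells

We keep only a small random fraction of these tags, so that conditioning on them leaves most pins random.

**Lemma 6.** *Consider an indexed family of nonempty node sets, each of size at most $w$, such that each node lies in at most $w$ of them. Select the sets independently, each with probability at most $p=1/(100\Delta w^2)$. With probability at least $1-N^{-6}$, every component of their union has at most $8w\log N$ nodes.*

*Proof.* Join two sets if they intersect or are adjacent. The resulting graph has at most $Nw$ vertices and maximum degree at most $(\Delta+1)w^2$. The expected number of connected families of $j$ selected sets is at most

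$$
Nw\,[e(\Delta+1)w^2]^{j-1}p^j\le Ne^{-j}.
$$

Take $j=\lceil7\log N\rceil$. ∎

**Definition 5. Beacons and cells.** For each regular node, toss an independent coin with success probability $\eta=1/(100\Delta w_0^2)$. The node $x$ is *active* if its coin succeeds and $\mathcal E_x$ holds. The distinct islands $K_x$ of active nodes are the *beacons*, ordered by their smallest node index. Assign each node to the first of its nearest beacons. The nodes assigned to one beacon form its *cell*. Let $\Phi$ be the union of the regions of the active nodes.

Let $\mathcal F$ denote the data consisting of the active set and $S\cap\Phi$. It determines the beacons and the cells.

**Lemma 7.** *(a) With probability at least $1-N^{-7}$, every beacon $K$ has $\psi_K\in W$.*

*(b) For some $w_1=\exp[O(\beta^2\lambda^4)]$, with probability at least $1-2N^{-5}$, beacons exist and every cell and every component of $\Phi$ has at most $w_1$ nodes.*

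*(c) Given $\mathcal F$, a node $v\notin\Phi$, and all $r_u$ with $u\ne v$, each value of $r_v$ has probability at least $\rho/2$.*

*Proof.* Part (a) follows from Lemma 5 by a union bound.

For (b), each regular node is active with probability at least $p_0=e^{-O(\beta\lambda)}$. Let $j=\lceil7w_0^2\log N/p_0\rceil$. By Lemma 3(b), any $j$ regular nodes include at least $j/w_0^2$ with disjoint regions. These are active independently, so the probability that none is active is at most $N^{-7}$.

By Lemma 3(c), Lemma 4 applies to the set of regular nodes with $b=2a$ and $Q=V$. It gives $V_1=\exp[O(\beta\lambda^2)]$ such that every ball with more than $V_1$ nodes contains $j$ regular nodes. There are at most $N^2$ balls. With probability at least $1-N^{-5}$, every ball with more than $V_1$ nodes therefore contains an active node.

On this event the union $X$ of the beacons is nonempty, since $V_1<N$. Active nodes are within distance 1 of $X$, so

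$$
|\mathcal B(v,d(v,X))|\le(\Delta+1)^2V_1\qquad\text{for every }v.
$$

A beacon has $O(\lambda)$ nodes. Lemma 4(a), with $b=1$, now bounds every cell by $\exp[O(\beta^2\lambda^4)]$. Lemma 6, applied to the regions whose coins succeed, bounds the components of $\Phi$.

For (c), the conditional weight of a configuration $S$ that agrees with $\mathcal F$ on $\Phi$ is proportional to its original probability times

$$
(1-\eta)^{\#\{x\text{ regular and not active}\,:\ \mathcal E_x\text{ holds}\}} .
$$

Changing $r_v$ changes the exponent by at most $w_0$, and $(1-\eta)^{w_0}\ge1/2$. The conditional odds of $r_v=1$ are thus within a factor 2 of $\rho/(1-\rho)$, which proves (c). ∎

## V. Dimensions of the remaining blocks

### A. Releasing nodes

Fix a value of $\mathcal F$ for which the conclusion of Lemma 7(b) holds, and put

$$
Y=\operatorname{span}\{M^j\psi_K:\ j\ge0,\ K\text{ a beacon}\}.
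$$

When Lemma 7(a) holds, $Y\subseteq W$, so every block other than $W$ lies in the fixed space $Y^\perp$. To show that $Y^\perp$ rarely contains a large block, we drop the condition of invariance under $R$ at one node after another.

Call a node set $T$ *admissible* if it avoids $\Phi$ and has at most one node in each cell.

**Lemma 8.** *If $T$ is admissible, then $Y^\perp\cap\mathbb R^T=0$.*

*Proof.* Label each node $v$ by $(h(v),K(v))$, where $K(v)$ is its beacon and $h(v)=d(v,K(v))$. Order the labels lexicographically. The nodes of $T$ have distinct labels.

Given a nonzero $z\in\mathbb R^T$, let $v$ have the smallest label in its support. The vector $y=M^{h(v)}\psi_{K(v)}\in Y$ is positive at $v$, and every node in its support has label at most that of $v$. Hence $\langle y,z\rangle=y_vz_v\ne0$. ∎

**Definition 6. $T$-invariant subspaces.** For admissible $T$, a subspace $U\subseteq Y^\perp$ is $T$-invariant if

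$$
LU\subseteq U,\qquad RU\subseteq U+\mathbb R^T .
$$

A minimal nonzero $T$-invariant subspace is *large* if its dimension exceeds $k$ and every component of its support has more than $k$ nodes. Let $\Sigma_T$ be the sum of all large ones.

The space $\Sigma_T$ is $T$-invariant and does not depend on the values $r_v$ for $v\in T$. Put $f(T)=\mathbb E[\dim\Sigma_T\mid\mathcal F]$.

**Lemma 9.** *If $v\notin T$ and $T'=T\cup\{v\}$ is admissible, then*

$$
f(T')-f(T)\ \ge\ \frac{\rho k}{2}\ \mathbb P(v\in\operatorname{supp}\Sigma_T\mid\mathcal F).
$$

*Proof.* By Lemma 8, a vector $Ru$ has at most one decomposition in $Y^\perp+\mathbb R^{T'}$. This has two consequences. Intersections of $T'$-invariant subspaces are $T'$-invariant. Also, inside a $T$-invariant subspace, $T$-invariance and $T'$-invariance coincide.

A large minimal $T$-invariant subspace therefore remains large and minimal for $T'$, so $\Sigma_T\subseteq\Sigma_{T'}$. If the inclusion is strict, some large minimal $T'$-invariant subspace $U$ is not contained in $\Sigma_T$. Minimality gives $U\cap\Sigma_T=0$, so the dimension increases by more than $k$.

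Now fix all $r_u$ with $u\ne v$. This determines $\Sigma_{T'}$. Suppose that $\Sigma_T=\Sigma_{T'}$ for both values of $r_v$. The two matrices $R$ differ by $e_ve_v^T$, so $z_ve_v\in Y^\perp+\mathbb R^T$ for every $z\in\Sigma_{T'}$. Lemma 8, applied to $T'$, forces $z_v=0$.

Thus, if $v\in\operatorname{supp}\Sigma_{T'}$, the inclusion is strict for at least one value of $r_v$. By Lemma 7(c), that value has probability at least $\rho/2$. Since $\operatorname{supp}\Sigma_T\subseteq\operatorname{supp}\Sigma_{T'}$, the claim follows. ∎

### B. A single large block

**Theorem 2.** *Consider a connected undirected network with positive edge weights, $N\ge16$ nodes and maximum degree at most $\Delta$. Pin its nodes independently with probability $0<\rho\le1/(100\Delta^2)$, and let $k$ be given by Eq. (2). With probability at least $1-N^{-4}$,*

$$
\dim W\ge N/k\qquad\text{and}\qquad \dim U\le k\ \text{ for every block }U\ne W .
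$$

*Proof.* The beacon vectors have disjoint supports. When the conclusions of Lemma 7(a) and (b) hold, there are at least $N/w_1\ge N/k$ of them, all in $W$. This gives the first inequality.

For the second, fix $\mathcal F$ as in Sec. V A. Given an admissible $T$, call a node *unavailable* if it lies in $\Phi$ or in a cell meeting $T$. The available nodes are exactly those that can be added to $T$. Put

$$
w_2=3\Delta w_1^2,\qquad w_3=8w_2\log N<k .
$$

Call $T$ *scattered* if every component of the unavailable set has at most $w_3$ nodes.

Let $T$ be scattered and $\Omega=\operatorname{supp}\Sigma_T$. Every component of $\Omega$ has more than $k$ nodes. Hence each component of the unavailable part of $\Omega$ is adjacent to an available node of $\Omega$. An available node is adjacent to at most $\Delta$ such components, so

$$
\dim\Sigma_T\le|\Omega|\le(1+\Delta w_3)\,\#\{v\in\Omega:\ v\text{ available}\}.
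$$

Summing Lemma 9 over the available nodes gives

$$
\sum_{v\text{ available}}\big[f(T\cup\{v\})-f(T)\big]\ge\kappa f(T),\qquad\kappa=\frac{\rho k}{2(1+\Delta w_3)} .
\tag{7}
$$

If $T$ is not scattered, the sum is still nonnegative.

Give each node an independent Poisson clock of rate 1, independent of the pins. Start from $T_0=\emptyset$, and add a node whenever its clock rings while it is available. This defines a Markov chain $T_\tau$ on the admissible sets. We run it up to time $\tau_*=1/(100\Delta w_2^3)$.

To see that $T_\tau$ is usually scattered, enlarge each cell by the components of $\Phi$ that meet it or are adjacent to it. Each enlarged cell has at most $w_2$ nodes, and each node lies in at most $w_2$ of them. Select an enlarged cell if a clock in the original cell rings by time $\tau_*$. The selections are independent, with probabilities at most $w_1\tau_*\le1/(100\Delta w_2^2)$.

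For $\tau\le\tau_*$, each component of the unavailable set is either a component of $\Phi$ or contained in the union of the selected sets. By Lemma 6, $T_\tau$ is scattered with probability at least $1-N^{-6}$.

Let $\varphi(\tau)=\mathbb Ef(T_\tau)$, where the expectation is over the clocks. Its derivative is the expectation of the left side of (7) at $T=T_\tau$. Since $f\le N$,

$$
\varphi'(\tau)\ge\kappa\,[\varphi(\tau)-N^{-5}],\qquad0\le\tau\le\tau_* .
$$

Integrating, and using $\varphi(\tau_*)\le N$, we obtain

$$
f(\emptyset)\le N^{-5}+Ne^{-\kappa\tau_*}.
$$

Now $\kappa\tau_*\ge k\exp[-O(\beta^2\lambda^4)]$, and $\beta^2\lambda^4=C_1^4\log^6(1/\rho)(\log\log N)^4$. For large $C$ we therefore have $\kappa\tau_*\ge6\log N$. Hence

$$
\mathbb P(\Sigma_\emptyset\ne0\mid\mathcal F)\le f(\emptyset)\le2N^{-5}.
$$

Outside an event of probability at most $N^{-7}+4N^{-5}\le N^{-4}$, the conclusions of Lemma 7(a) and (b) hold and $\Sigma_\emptyset=0$. In that case let $U\ne W$ be a block. By Theorem 1, $U\subseteq W^\perp\subseteq Y^\perp$, so $U$ is a minimal $\emptyset$-invariant subspace. If $\dim U>k$, Lemma 1 shows that $U$ is large, which contradicts $\Sigma_\emptyset=0$. ∎

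## VI. Application to complex networks

Theorem 2 applies equally to lattices, trees, expanders and empirical topologies of bounded degree. Its parameters may also vary with $N$. We have $k=N^{o(1)}$ whenever $\log(1/\rho)\le(\log N)^{1/7}$, which allows degrees that are polylogarithmic in $N$.

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that $k^2<N$. With probability at least $1-N^{-4}$, the four parts of [1] split as follows, and $W$ is the unique largest block.*

| Part | Irreducible blocks |
|---|---|
| qc | $W$, of dimension at least $N/k$, and possibly others of dimension at most $k$ |
| rc | dimension at most $k$ |
| qu and ru | dimension 1 |

*If instead exactly $s$ nodes are chosen uniformly, with $\rho=s/N$ satisfying the same assumptions, this holds with probability at least $1-2N^{-3}$.*

*Proof.* Since $\dim W\ge N/k>k>1$, the set $S$ is nonempty. The first two rows then follow from Theorems 1 and 2. The last row is Theorem 2 of [1], and holds because $R$ vanishes on those parts. For the final statement, condition on $|S|=s$. This is the most likely value of $|S|$, so it has probability at least $1/(N+1)$. ∎

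The other blocks cannot be bounded by a constant.

**Proposition 1.** *For each fixed $0<\rho\le1/900$, there is a sequence of unweighted trees of maximum degree 3 that, with probability tending to 1, have a block $U\ne W$ of dimension $(1+o(1))\log N/(5\rho)$.*

*Proof.* Take a path with $n$ nodes. Attach a new node to each of them, and attach to each new node two pendant paths of $j=\lfloor\log n/(5\rho)\rfloor$ nodes. Then $N=n(2j+2)$.

In a given pair of pendant paths, exactly the two leaves are pinned with probability $\rho^2(1-\rho)^{2j-2}\ge\rho^2n^{-1/2}$. By independence, this happens for some pair with probability tending to 1.

The vectors supported on that pair and antisymmetric under its exchange form a $j$-dimensional invariant subspace orthogonal to $\mathbf 1$. On it, $L$ is tridiagonal with nonzero off-diagonal entries, and $R$ projects onto the last coordinate vector. In any orthogonal invariant splitting, one summand contains this vector. It is cyclic for $L$, so that summand is the whole subspace. ∎

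**Remark 1.** The lower bound on $\dim W$ needs some restriction on the network. For the unweighted complete graph, $\dim W\le2$ for every $S$.

## VII. Conclusion

We have bounded the irreducible blocks inside the four-part decomposition of [1]. For every connected network of bounded degree pinned at a small fixed density, with high probability there is one quotient controllable block of dimension $N^{1-o(1)}$ that no change of node coordinates can reduce. Every other block has dimension $N^{o(1)}$.

The result is asymptotic, and its constants give no information for networks as small as those simulated in [1]. It concerns block dimensions: we have not shown that the principal block has the largest Lyapunov exponent, a question that also depends on $\mathbf F$, $\mathbf G$ and $\mathbf H$. It remains open whether, for fixed $\rho$, the two bounds can be improved to $\dim W\ge cN$ and $\dim U=O(\log N)$, and whether they extend to densities at which the islands percolate.
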